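\documentclass[reqno]{amsart}
\usepackage{natbib,amsmath,amssymb,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\R{\mathbb{R}}
\def\PRM{\mathbb{PRM}}
\def\Fast{\mathcal{F}}
\def\Hid{\mathcal{H}}
\def\Cl{\mathcal{C}}
\def\PF{\Pi_{\Fast}}
\def\PH{\Pi_{\Hid}}
\def\N{\mathsf{N}}
\def\ii{\mathrm{i}}
\def\e{\epsilon}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Slow streams in heterogeneous traffic]{On the visibility of slow streams\\ in heterogeneous traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When independent $M/G/\infty$ streams with heavy-tailed session durations are superposed, those in the fast-growth regime determine the limit at large time scales and the others vanish from it. We ask how many consecutive windows of centered load must be recorded before any test can detect the other streams. We find this number up to a constant factor, assuming regularly varying duration densities, intensities between a constant and a power of the window length, and a common rate distribution with either a finite fourth moment or a suitable regularly varying density. Its order does not depend on the rate distribution. For two streams with power tails there is a phase transition when the tail index of the fast stream exceeds that of the other by $1/2$. For rates with a finite fourth moment, we also find exactly when the whole record is close in total variation to its Gaussian approximation. That approximation breaks down before the slow streams become visible.
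\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A monitor on a network link typically reports the number of bytes seen in each of a sequence of time windows. The bytes come from streams of different kinds, and the totals do not say which stream sent what. A standard model for one stream is the $M/G/\infty$ input: sessions start with intensity $\lambda$, and their durations have a regularly varying tail $\bar F_D$ with index between $1$ and $2$. For windows of large length $T$, the behavior of the stream is governed by $\lambda T\bar F_D(T)$. When transmission rates have finite variance, the centered cumulative load is approximately a fractional Brownian motion (fBm) if this quantity tends to infinity (\emph{fast growth}), a stable L\'evy motion if it tends to zero (\emph{slow growth}), and an intermediate process if it has a finite positive limit (\emph{moderate growth}). See \citet{mrrs} and \citet{kt}.

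\citet{lr} studied the superposition of finitely many such streams and showed, under a condition on their proportions, that one fast stream makes the aggregate behave as a fast stream. Their motivating data are 220 hourly totals from a campus network. The UDP totals are far from normal, yet the sums of the UDP and TCP totals pass a normality test. Their theorems concern finite-dimensional distributions, so the number of windows stays fixed as $T$ grows.

The slow streams are still present, however, and a long enough record should reveal them. How long must it be? And when a long record stops looking Gaussian, are the slow streams to blame? Under the assumptions of Section~\ref{sec:model}, we
\begin{itemize}
\item find, up to a constant factor, the number of windows of centered load needed to detect the streams without fast growth (Theorem~\ref{thm:main});
\item exhibit a phase transition in this number for two streams with power tails (Corollary~\ref{cor:two});
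\item show, for rates with a finite fourth moment, that a record of $n$ windows is close in total variation to its Gaussian approximation if and only if $n=o\big(\sum_j\lambda^{(j)}T\bar F_D^{(j)}(T)\big)$, the sum being over the streams (Theorem~\ref{thm:gauss}).
\end{itemize}
The detection threshold is always of larger order than the Gaussian one. Thus the first departures from normality come from the fast streams themselves.

An example shows what is involved. Take unit rates and Pareto durations. Let a fast stream have tail index $1.8$ and intensity $T^{1.6}$, and let a slow stream have tail index $1.1$ and intensity $1$. The record is approximately Gaussian for $n\ll T^{0.8}$. The slow stream changes the variance of one window by a fraction of order $T^{-0.9}$, which suggests that $T^{1.8}$ windows are needed to detect it. On the other hand, it supplies almost all the variance of the total load once $n\gg T^{9/7}$, which suggests that $T^{9/7}$ windows suffice. Both guesses are wrong: the threshold is $T^{1.4}$. It is attained by examining the load at the time scale $T^2$, where the fast stream has moderate growth.

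Other work on aggregated traffic, such as \citet{rolls} and \citet{lps}, treats different mixtures or more general sessions, again through weak limits. The closest results we know on statistical indistinguishability concern L\'evy processes, whose increments are independent. \citet{dh} follow the information in a compound Poisson process across time scales. \citet{cdm} bound the total variation distance between $n$ increments of the small jumps and a Gaussian vector; Theorem~\ref{thm:gauss} is a long-range dependent counterpart of the third cumulant term in their bound. In terms of the Hurst exponent $H=(3-\alpha)/2$, our phase transition occurs at a gap of $1/4$, the value that decides when a sum of independent fBms is locally equivalent to one of them \citep{cheridito,vz}.

For the $M/G/\infty$ model itself, \citet{frs} estimate the tail index from wavelet coefficients and leave the optimality of their rate open. \citet{gold} estimates the duration distribution and proves lower bounds in a related Gaussian model. Our main task is to prove an impossibility result in the traffic model, at record lengths where no Gaussian substitute is available. The tool is an induction over time scales (Lemma~\ref{lem:multi}). It bounds the Fisher information for shifts of the load, with constants that do not depend on the number of windows.

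Section~\ref{sec:model} describes the model. Section~\ref{sec:main} gives the detection threshold and Section~\ref{sec:gauss} treats the Gaussian approximation. The lemmas used in both are proved in Section~\ref{sec:tech}.

\subsection{Notation}

The following symbols are used throughout.

\medskip
\noindent\begin{tabular}{l p{0.76\textwidth}}
$\bar F$ & The tail $1-F$ of a distribution function.\\
$RV_\rho$ & The functions regularly varying at infinity with index $\rho$.\\
$\PRM(\Pi)$ & A Poisson random measure with mean measure $\Pi$.\\
$c,\,C$ & Positive constants that depend on the model but not on $T$, $n$ or the time scale considered. They may change from line to line.\\
$f\asymp g$ & $cg\le f\le Cg$. All estimates are for $T$ large enough.\\
$d(P,Q)$ & The total variation distance $\sup_B|P(B)-Q(B)|$.\\
$\aff(P,Q)$ & The Hellinger affinity $\int\sqrt{dP\,dQ}$.\\
$P*P'$ & Convolution. We call $P$ a \emph{factor} of $P*P'$.\\
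$\hat P$ & The characteristic function of $P$.\\
$|v|$ & For a function $v$ on $\R$, its total variation over $\R$.
\end{tabular}
\medskip

\noindent Recall that the affinity cannot decrease under a measurable map, and that
\begin{equation}\label{eq:aff}
d\le(1-\aff^2)^{1/2},\qquad \aff(P*P',Q*Q')\ge\aff(P,Q)\aff(P',Q').
\end{equation}

\section{Model description and basic assumptions}\label{sec:model}

We use the model of \citet{lr}. There are $p$ independent streams. The sessions of the $j$th stream are the points $(s,u,r)$ of
\[
\PRM\big(\lambda^{(j)}ds\,F_D^{(j)}(du)\,F_R(dr)\big)\quad\text{on }\R\times(0,\infty)^2,
\]
and the session $(s,u,r)$ transmits at rate $r$ during $[s,s+u)$. Write $D^{(j)}$ and $R$ for a generic duration and rate. The intensities $\lambda^{(j)}=\lambda^{(j)}(T)$ depend on the window length $T\to\infty$, while the distributions do not. We assume the following.
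\begin{enumerate}
\item[(A1)] On some half-line $(x,\infty)$, $F_D^{(j)}$ has a density $f_D^{(j)}\in RV_{-\alpha_D^{(j)}-1}$, where $1<\alpha_D^{(j)}<2$.
\item[(A2)] Either (a) $ER^4<\infty$, or (b) on some half-line $F_R$ has a density $f_R\in RV_{-\alpha_R-1}$, where $\alpha_R>\max_j\alpha_D^{(j)}$ and $\alpha_R\ne2$.
\item[(A3)] Each $\lambda^{(j)}(T)$ is bounded below by a positive constant and above by a power of $T$.
\item[(A4)] The streams split into a nonempty set $\Fast$, on which $\lambda^{(j)}T\bar F_D^{(j)}(T)\to\infty$, and a set $\Hid$, on which this quantity stays bounded.
\end{enumerate}
We call the streams in $\Fast$ \emph{fast} and those in $\Hid$ \emph{hidden}. The latter include all streams with slow or moderate growth.

Let $A(t)$ be the cumulative input of all the streams in $[0,t]$. The \emph{record} of length $n$ is the vector of centered loads
\[
X_i=T^{-1}\big\{A(iT)-A((i-1)T)-EA(T)\big\},\qquad i=1,\dots,n.
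\]
Let $Q_n$ be its law. Let $P_n$ be the law of the record when only the fast streams are present, centered by its own mean. The smallest possible sum of the two error probabilities in a test for the presence of the hidden streams is $1-d(P_n,Q_n)$.

For comparison, here is what is known for fixed $n$. We do not use it in the proofs.

\begin{thm}[\citealp{lr}, Theorem 3.1]\label{thm:known}
Let $\alpha_D=\min_j\alpha_D^{(j)}$, and suppose that the streams with index $\alpha_D$ carry a proportion of the total intensity that stays bounded away from zero. Then, suitably scaled, $A(T\cdot)-EA(T\cdot)$ converges in finite-dimensional distributions. The limit is an fBm with $H=(3-\alpha_D)/2$ if $ER^2<\infty$, and an $\alpha_R$-stable self-similar process if $\alpha_R<2$.
\end{thm}

The condition on proportions fails when a hidden stream has a smaller tail index than every fast stream, as in the example above. We do not impose it.

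Our results involve the growth quantities at all time scales $t\ge T$, with the intensities held at their values $\lambda^{(j)}(T)$. Put
\[
m(t)=\sum_{j\in\Fast}\lambda^{(j)}t\bar F_D^{(j)}(t),\qquad
h(t)=\sum_{j\in\Hid}\lambda^{(j)}t\bar F_D^{(j)}(t).
\]
The fast streams cease to be fast at the scale $T^*=\inf\{t\ge T:m(t)\le1\}$. When $\Hid\neq\emptyset$, define the \emph{detection horizon} $n^*=n^*(T)$ by
\begin{equation}\label{eq:nstar}
\frac1{n^*}=T\int_T^{T^*}\Big(\frac{h(t)}{m(t)}\Big)^2\frac{dt}{t^2}.
\end{equation}

We record some consequences of Potter's bounds and Karamata's theorem \citep[Sections 1.5 and 1.6]{bgt}. Fix $\delta$ and $\gamma$ with $1<1+\delta<\alpha_D^{(j)}<\gamma<2$ for all $j$, and with $\gamma<\alpha_R$ in case (b). There is $x_0$ such that, for $t\ge x_0$ and $y\ge1$,
\begin{gather}
f_D^{(j)}(t)\asymp\bar F_D^{(j)}(t)/t,\qquad
E\big[(D^{(j)}/t)^\gamma\wedge(D^{(j)}/t)\big]\le C\bar F_D^{(j)}(t),\label{eq:karamata}\\
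cy^{1-\gamma}\varphi(t)\le\varphi(ty)\le Cy^{-\delta}\varphi(t),\qquad\varphi\in\{m,h\}.\label{eq:potter}
\end{gather}
The constants in \eqref{eq:potter} do not depend on $T$, because these inequalities are preserved by positive linear combinations.

\section{Detection of the hidden streams}\label{sec:main}

The following theorem says that $n^*$ is the right order for the length of the record.

\begin{thm}\label{thm:main}
Assume (A1)--(A4) and $\Hid\ne\emptyset$. There is a constant $C$ such that, whenever $n=n(T)$ satisfies $n/n^*\to x\in[0,\infty]$,
\[
\frac{x}{x+C}\le\liminf_{T\to\infty}d(P_n,Q_n)\le\limsup_{T\to\infty}d(P_n,Q_n)\le\big(1-e^{-Cx}\big)^{1/2},
\]
where both bounds equal $1$ for $x=\infty$. In particular, $d(P_n,Q_n)\to0$ if and only if $n/n^*\to0$, and $d(P_n,Q_n)\to1$ if and only if $n/n^*\to\infty$.
\end{thm}

\begin{cor}\label{cor:two}
In addition, suppose there is one fast stream and one hidden stream, with duration tails asymptotic to constant multiples of $t^{-\alpha}$ and $t^{-\beta}$ respectively. Then
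\[
n^*\asymp\frac1{h(T)^2}\times
\begin{cases}
m(T)^2,&\alpha-\beta<1/2,\\
m(T)^2/\log m(T),&\alpha-\beta=1/2,\\
m(T)^{(2\beta-1)/(\alpha-1)},&\alpha-\beta>1/2.
\end{cases}
\]
\end{cor}

Indeed, $T^*/T\asymp m(T)^{1/(\alpha-1)}$, and the right side of \eqref{eq:nstar} has the order of
\[
\big(h(T)/m(T)\big)^2\int_1^{T^*/T}y^{2(\alpha-\beta)-2}\,dy.
\]

\subsection*{Implications of Theorem~\ref{thm:main}}
The rate distribution does not appear in \eqref{eq:nstar}. The order of the horizon is therefore the same whether the fast streams have a Gaussian limit or a stable one.

In Corollary~\ref{cor:two}, the integral is dominated by scales near $T$ when $\alpha-\beta<1/2$. When $\alpha-\beta>1/2$ it is dominated by scales near $T^*$. The required observation time is then $n^*T\asymp T^*/h(T^*)^2$, which depends on the window length only through the intensities.

The theorem also holds if the observer subtracts the sample mean instead of the true mean. The upper bound passes to any function of the record, and the statistic used for the lower bound is unchanged when a constant is added to every $X_i$.

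\subsection*{Preliminaries}
From now on time is measured in windows, so the record covers $[0,n)$. The fast sessions have mean measure
\[
\PF=\sum_{j\in\Fast}\lambda^{(j)}T\,ds\,P(D^{(j)}/T\in du)\,F_R(dr),
\]
and $\PH$ is defined likewise. For $u\ge x_0/T$, their densities with respect to $ds\,du\,F_R(dr)$ are of order $m(Tu)/u^2$ and $h(Tu)/u^2$. The \emph{load} of a function $v$ is the vector $\ell(v)=(\int_{i-1}^iv)_{i\le n}$. The load of a session is $\ell(r1_{[s,s+u)})$. We write $P^{1/2}$ for the law of the centered load of $\PRM(\PF/2)$, so that $P_n=P^{1/2}*P^{1/2}$.

\emph{Scales.} By \eqref{eq:potter}, we may fix an integer $b\ge3$ such that
\begin{equation}\label{eq:b}
(2/b)\varphi(t)\le\varphi(bt)\le\varphi(t)/32,\qquad t\ge x_0,\quad\varphi\in\{m,h\}.
\end{equation}
An interval of \emph{level} $k\in\mathbb Z$ is one of the form $[lb^k,(l+1)b^k)$ with $l\in\mathbb Z$. Put $m_k=m(b^kT)$, $h_k=h(b^kT)$ and $a_k=h_k/m_k$. Define $\sigma_k$ by
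\[
m_kG(1/\sigma_k)=1,\qquad\text{where }G(x)=E\big[(xR)^2\wedge xR\big].
\]
One should think of $\sigma_k$ as the size of the fluctuations of the average load over $b^k$ windows.

Let $K$ be the largest $k\ge0$ with $m_k\ge M_1$, where $M_1$ is a constant fixed in Proposition~\ref{prop:noise}. It is large enough that $\sigma_k\ge1$ for $0\le k\le K$. Then
\begin{equation}\label{eq:K}
K\to\infty,\qquad m_K\asymp1,\qquad\max_{0\le k\le K}a_k\to0,\qquad\frac1{n^*}\asymp\sum_{k=0}^Kb^{-k}a_k^2.
\end{equation}
The first two relations follow from \eqref{eq:b}. The third holds because $h_0$ is bounded and $a_k\le32^{-k}h_0/\max\{M_1,(2/b)^km_0\}$. For the fourth, $m(T^*)=1$ and \eqref{eq:potter} give $b^KT\asymp T^*$, and we compare the integral with the sum. Moreover, (A3) gives $h_0\ge c/T$ and bounds $m_0$ by a power of $T$. Hence $n^*\le Ca_0^{-2}$ is bounded by a power of $T$.

\emph{Classes of sessions.} The record is unchanged if we \emph{clip} each session, that is, replace its time interval by the intersection with $[0,n)$. A clipped session of duration $u>0$ has level $0$ if $u\le1$, and level $k\ge1$ if $b^{k-1}<u\le b^k$. For an interval $I$ of level $k\ge0$, let $\Cl_I$ be the class of clipped sessions of level $k$ that start in $I$. Integrals over sets of clipped sessions refer to the images of $\PF$ and $\PH$ under clipping. A level $k\geq1$ occurs only if $b^{k-1}<n$, so at most $Cn/b^k$ classes of level $k$ are nonempty.

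To a session in $\Cl_I$ we attach the step function $v$ that equals, on each window, the load of the session there. It has the same load as the session. It vanishes outside $I\cup I^+$, where $I^+$ is the next interval of level $k$, and $|v|\le2r(u\wedge1)$. Put
\[
y=r(u\wedge1)/\sigma_k.
\]
Call the session \emph{small} if $k\le K$ and $y\le\e$, and \emph{large} otherwise. Here $\e\in(0,1)$ is the constant of Proposition~\ref{prop:noise}.

\emph{The cost of a perturbation.} For a law $P$ on $\R^n$ and a function $\psi:\R^n\to\mathbb C$, put
\[
\|\psi\|_P=\|g\|_{L^2(P)}\quad\text{if}\quad\int e^{\ii z\cdot x}g(x)P(dx)=\psi(z)\hat P(z)\ \text{ for all }z,
\]
and $\|\psi\|_P=\infty$ if there is no such $g\in L^2(P)$. We apply this to expressions in
\[
\tau_v(z)=e^{\ii z\cdot\ell(v)},\qquad\partial_v(z)=\ii z\cdot\ell(v).
\]
For example, $\|\partial_v\|_P^2$ is the Fisher information of $P$ for shifts in the direction $\ell(v)$.

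\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} We may assume $x<\infty$. One half of the fast traffic will mask the large hidden sessions. The other half will mask the small ones and the centering.

Let $\Lambda$ be the law of the uncentered load of the large hidden sessions. Then
\[
Q_n=(P^{1/2}*\Lambda)*(P^{1/2}*Y),
\]
where $Y$ is infinitely divisible with characteristic exponent
\[
\int_{\rm small}(\tau_v-1-\partial_v)\,d\PH-\int_{\rm large}\partial_v\,d\PH=\sum_I\psi_I.
\]
The sum is over the intervals $I$ of levels $0\le k\le K$ that meet $[0,n)$, and
\[
\psi_I=\int_{\Cl_I,\,\rm small}(\tau_v-1-\partial_v)\,d\PH-\int_{\Cl_I,\,\rm large}\partial_v\,d\PH-1_{\{k=K\}}\int_{{\rm level}>K}\partial_{v1_I}\,d\PH .
\]
Each $\psi_I$ is the exponent of a shifted compound Poisson law. At level $k$, at most $Cn/b^k$ of them are nonzero.

Let $\N_I$ be the laws of Proposition~\ref{prop:noise}. By part (i) of that proposition, Lemma~\ref{lem:cost}(i) and Lemma~\ref{lem:classes},
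\[
\|\psi_I\|_{\N_I}\le C\int_{\Cl_I}(y^2\wedge y)\,d\PH+C1_{\{k=K\}}h_K\le Ca_k,
\]
where we used $m_K\asymp1$. By part (ii), for any $L$ there is a law $P'$ within distance $C_LnT^{-L}$ of $P^{1/2}$ that has the convolution of all the $\N_I$ as a factor. Lemma~\ref{lem:cost}(iii), \eqref{eq:aff} and \eqref{eq:K} give
\[
\aff(P',P'*Y)\ge\prod_I\big(1-\|\psi_I\|_{\N_I}^2/8\big)\ge\exp\Big\{-Cn\sum_{k=0}^Kb^{-k}a_k^2\Big\}\ge e^{-Cn/n^*}.
\]
Lemma~\ref{lem:large} gives $\aff(P^{1/2},P^{1/2}*\Lambda)\ge e^{-Cn/n^*}$. Using \eqref{eq:aff} again,
\[
d(P_n,Q_n)\le\big(1-e^{-Cn/n^*}\big)^{1/2}+2C_LnT^{-L}.
\]
Since $n$ is bounded by a power of $T$, the last term tends to zero for large $L$.

\emph{Lower bound.} In this part sessions are not clipped, and $k$ ranges over the levels with $0\le k\le K$ and $2b^k\le n$. For each such $k$, take $\lfloor n/(2b^k)\rfloor$ disjoint blocks of $2b^k$ consecutive windows. For the $i$th block let
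\[
W_{k,i}=\frac{(\text{sum of the record over the first half})-(\text{sum over the second half})}{b^k\sigma_k}.
\]
These are normalized Haar coefficients, of the kind used by \citet{frs}. Our statistic is
\[
S=\sum_ka_k\sum_i\cos W_{k,i},\qquad\text{and we put }\ \mathcal I=n\sum_kb^{-k}a_k^2.
\]
The contribution $w_{k,i}$ of a session to $W_{k,i}$ is zero unless the session has an endpoint inside the block. Also $|w_{k,i}|\le y_k:=r(1\wedge u/b^k)/\sigma_k$.

Let $\Pi^0(du,dr)$ be defined by $\PF+\PH=ds\,\Pi^0$. We claim that, for $k\le k'$,
\begin{equation}\label{eq:cross}
\int(1\wedge y_k)\,y_{k'}\,d\Pi^0\le Cb^{-(k+k')/2}\,b^{-(k'-k)(1/\gamma-1/2)}.
\end{equation}
Write $t=u/b^k$. Then $y_{k'}\le b^{k-k'}(\sigma_k/\sigma_{k'})(1\vee t)y_k$. By Lemma~\ref{lem:rates}(i),
\[
\int(1\wedge y_k)y_k\,F_R(dr)=G\big((1\wedge t)/\sigma_k\big)\le C(1\wedge t)^\gamma/m_k.
\]
Since $(1\wedge t)^\gamma(1\vee t)=t^\gamma\wedge t$ and $h_k\le m_k$, \eqref{eq:karamata} bounds the left side of \eqref{eq:cross} by $Cb^{-k'}\sigma_k/\sigma_{k'}$. Lemma~\ref{lem:rates}(i) and \eqref{eq:potter} also give
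\[
(\sigma_k/\sigma_{k'})^\gamma\le Cm_k/m_{k'}\le Cb^{(k'-k)(\gamma-1)},
\]
and \eqref{eq:cross} follows.

The Poincar\'e inequality \citep[Theorem 18.7]{lp} bounds the variance of a square integrable functional of $\PRM(\Pi)$ by the $\Pi$-integral of the mean square change caused by adding one point. Adding a session changes $S$ by at most $4\sum_ka_k(1\wedge y_k)$. For given $u$, the change is zero outside a set of starting times of measure $2n$. As $1/\gamma>1/2$, \eqref{eq:cross} yields
\begin{equation}\label{eq:var}
\Var_{P_n}S+\Var_{Q_n}S\le C\mathcal I.
\end{equation}

Next we compare the means. Reflecting time about the center of a block preserves $\PF$ and $\PH$ and changes the sign of $w=w_{k,i}$. Hence
\[
E_{P_n}\cos W_{k,i}-E_{Q_n}\cos W_{k,i}=e^{-\int(1-\cos w)d\PF}\Big(1-e^{-\int(1-\cos w)d\PH}\Big).
\]
By \eqref{eq:cross} with $k'=k$, the first integral is at most $4b^k\int(1\wedge y_k)y_k\,d\Pi^0\le C$. For the second, take $\rho_k$ and $q_k$ from Lemma~\ref{lem:rates}(ii). Consider the sessions that start in the third quarter of the block and have $u>b^k$ and $\rho_k/2<r\le\rho_k$. They have $\PH$-measure $h_kq_k/2$ and satisfy $\rho_k/(4\sigma_k)\le|w|\le1$. The second integral is therefore at least $ch_kq_k\rho_k^2/\sigma_k^2\ge ca_k$. Summing over blocks,
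\[
\Delta:=E_{P_n}S-E_{Q_n}S\ge c\mathcal I.
\]

Let $s_0$ be the average of the two means. Apply the Cauchy--Schwarz inequality to $\Delta=\int(S-s_0)\,d(P_n-Q_n)$ and use $|P_n-Q_n|\le P_n+Q_n$ to get
\begin{equation}\label{eq:meanvar}
\Delta^2\le\big(\Delta^2+2\Var_{P_n}S+2\Var_{Q_n}S\big)\,d(P_n,Q_n).
\end{equation}
With \eqref{eq:var}, this gives $d(P_n,Q_n)\ge\mathcal I/(\mathcal I+C)$. Finally, the omitted levels, those with $2b^k>n$, contribute at most $4\max_{k\le K}a_k^2$ to $n\sum_{k=0}^Kb^{-k}a_k^2$. So $\mathcal I\ge cn/n^*-o(1)$ by \eqref{eq:K}, which proves the lower bound. The two equivalences follow by passing to subsequences.
\end{proof}

\section{The range of the Gaussian approximation}\label{sec:gauss}

We now ask how long the aggregate looks Gaussian. Let $\Gamma_n$ be the centered Gaussian law with the same covariance as $Q_n$. In the next theorem $\Hid$ may be empty.

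\begin{thm}\label{thm:gauss}
Assume (A1), (A3), (A4) and $ER^4<\infty$. There is a constant $C$ such that, whenever $n/m(T)\to x\in[0,\infty]$,
\[
\frac{x}{x+C}\le\liminf_{T\to\infty}d(Q_n,\Gamma_n)\le\limsup_{T\to\infty}d(Q_n,\Gamma_n)\le C\sqrt x.
\]
In particular, $d(Q_n,\Gamma_n)\to0$ if and only if $n=o(m(T))$.
\end{thm}

\begin{proof}
Let $\Pi=\PF+\PH$. By Lemma~\ref{lem:rates}(i), $\sigma_k^2\asymp m_k$ for $0\le k\le K$.

\emph{Upper bound.} We may assume $n\le m_0$. By \eqref{eq:b}, $b^km_k\ge2^km_0$. Taking $k=K$ shows that $b^K\ge n$ for large $T$, so no clipped session has level above $K$. Lemma~\ref{lem:classes}(i) gives
\begin{equation}\label{eq:moments}
\int_{\Cl_I}y^l\,d\Pi\le Cm_k^{1-l/2},\qquad l=3,4.
\end{equation}
Let $Q^{1/2}$ be the law of the centered load of $\PRM(\Pi/2)$, and $\Gamma^{1/2}$ the centered Gaussian law with the same covariance. Let $\tilde Q$ be obtained from $Q^{1/2}$ by deleting the large sessions without changing the centering. By \eqref{eq:moments} with $l=4$,
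\[
d(Q^{1/2},\tilde Q)\le\Pi(\text{large})\le Cn\sum_{k=0}^K(b^km_k)^{-1}\le Cn/m_0.
\]
Both $\tilde Q$ and $\Gamma^{1/2}$ are convolutions of infinitely divisible laws, one for each class. For $\Cl_I$, the two exponents differ by
\[
\psi_I=\frac12\int_{\Cl_I,\,\rm small}\big(\tau_v-1-\partial_v-\tfrac12\partial_v^2\big)d\Pi-\frac12\int_{\Cl_I,\,\rm large}\big(\partial_v+\tfrac12\partial_v^2\big)d\Pi.
\]
Proposition~\ref{prop:noise}(i) and \eqref{eq:moments} with $l=3$ give $\|\psi_I\|\le Cm_k^{-1/2}$, relative to either $\N_I$ or its Gaussian version.

Suppose a law $U$ has as a factor the convolution of all the $\N_I$, or that of all their Gaussian versions. By Lemma~\ref{lem:cost}(iii), $1-\aff(U*\tilde Q,U*\Gamma^{1/2})\le Cn/m_0$. Hence
\[
d(U*Q^{1/2},U*\Gamma^{1/2})\le C(n/m_0)^{1/2}.
\]
By Proposition~\ref{prop:noise}(ii), $\Gamma^{1/2}$ is such a law, and $Q^{1/2}$ is within distance $o(1)$ of one. The upper bound follows by passing from $Q^{1/2}*Q^{1/2}$ to $Q^{1/2}*\Gamma^{1/2}$, and then to $\Gamma^{1/2}*\Gamma^{1/2}$.

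\emph{Lower bound.} We may assume $x>0$. Take $\lfloor n/(J+1)\rfloor$ disjoint blocks of $J+1$ consecutive windows, with $J$ a constant to be chosen. For the $i$th block, let $W_i$ be $m_0^{-1/2}$ times the difference between the first load and the average of the other $J$. Put $S=\sum_i\sin W_i$.

A session contributes $w=m_0^{-1/2}(\xi-\zeta)$ to $W_i$, where $\xi$ is its load in the first window and $\zeta$ its average load in the others. Thus $0\le\xi\le r(1\wedge u)$ and $0\le\zeta\le r(1\wedge u/J)$. By \eqref{eq:karamata} and \eqref{eq:potter},
\[
\int\xi^l\,d\Pi\asymp m_0,\qquad\int\zeta^l\,d\Pi\le C(m+h)(JT)\le CJ^{-\delta}m_0,\qquad l=2,3,4,
\]
with constants independent of $J$. By H\"older's inequality we can fix $J$ so that $\int w^3d\Pi\asymp m_0^{-1/2}$. Also $\int w^2d\Pi\le C$ and $\int w^4d\Pi\le C/m_0$. Therefore
\[
E_{Q_n}\sin W_i=e^{-\int(1-\cos w)d\Pi}\,\sin\Big(\int(\sin w-w)\,d\Pi\Big)\le-cm_0^{-1/2},
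\]
whereas $E_{\Gamma_n}\sin W_i=0$.

A session contributes to at most two blocks. Writing $w_i$ for these contributions, the Poincar\'e inequality gives $\Var_{Q_n}S\le\int(\sum_i|w_i|)^2d\Pi\le Cn$. The Gaussian Poincar\'e inequality gives
\[
\Var_{\Gamma_n}S\le E_{\Gamma_n}\int\Big(\sum_iw_i\cos W_i\Big)^2d\Pi\le Cn.
\]
The means of $S$ differ by at least $cnm_0^{-1/2}$, so \eqref{eq:meanvar}, applied to $\Gamma_n$ and $Q_n$, completes the proof.
\end{proof}

When $\Hid\ne\emptyset$, the inequality $b^km_k\ge2^km_0$ and \eqref{eq:K} give
\[
m(T)/n^*\le C\sum_{k=0}^K2^{-k}h_ka_k\to0.
\]
So there is always a range $m(T)\ll n\ll n^*$. If $ER^4<\infty$, then in this range $d(Q_n,\Gamma_n)\to1$ while $d(P_n,Q_n)\to0$. The Gaussian model can be rejected with probability tending to one, but every test has asymptotically the same rejection probability with and without the hidden streams.

We have not found the limit of either distance for $0<x<\infty$. Nor do our results cover $\alpha_R=2$, $\alpha_R\le\max_j\alpha_D^{(j)}$, or rate distributions that differ between streams.

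\section{Technical proofs}\label{sec:tech}

We begin with the two properties of the rate distribution that allow finite and infinite variance to be handled together.

\begin{lem}\label{lem:rates}
\begin{enumerate}[(i)]
\item $G(xy)\le Cy^\gamma G(x)$ for $0<x,y\le1$. If $ER^2<\infty$, then $G(x)\asymp x^2$ on $(0,1]$.
\item For every $M'$ there are $M_1$ and $c>0$ with the following property. If $m_k\ge M_1$, then $\sigma_k\ge1$, and there is $\rho_k\le\sigma_k$ such that $q_k=P(\rho_k/2<R\le\rho_k)$ satisfies
\[
m_kq_k\ge M',\qquad m_kq_k\rho_k^2\ge c\sigma_k^2.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The function $G$ is continuous and increases strictly from $0$ to $\infty$, so $\sigma_k$ is well defined and is large when $m_k$ is.

If $ER^2<\infty$, then $x^2G(1)\le G(x)\le x^2ER^2$ on $(0,1]$. This gives (i), and (ii) holds with any fixed $\rho_k=\rho$ for which $P(\rho/2<R\le\rho)>0$.

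Otherwise we are in case (b) with $\alpha_R<2$. By Karamata's theorem, $G(1/\sigma)/\bar F_R(\sigma)$ has a finite positive limit as $\sigma\to\infty$, and (i) follows from Potter's bounds. Take $\rho_k=\eta\sigma_k$. As $m_k\to\infty$, $m_kq_k$ tends to a positive constant times $\eta^{-\alpha_R}$. So (ii) holds for a small fixed $\eta$.
\end{proof}

The next lemma collects the rules for computing with $\|\cdot\|_P$. They are versions of classical facts about Fisher information: its decrease under convolution, its relation to the Hellinger distance, and the Cram\'er--Rao inequality. The \emph{Gaussian version} of a law with finite second moments is the centered Gaussian law with the same covariance.

\begin{lem}\label{lem:cost}
\begin{enumerate}[(i)]
\item If $\psi=\int\psi_x\,\omega(dx)$ pointwise, for a signed measure $\omega$, and $\|\psi_x\|_P\le B(x)$, then $\|\psi\|_P\le\int B\,d|\omega|$.
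\item $\|\psi\psi'\|_{P*P'}\le\|\psi\|_P\|\psi'\|_{P'}$. In particular, $\|\psi\|_{P*P'}\le\|\psi\|_P$.
\item If $Y$ and $Y'$ are infinitely divisible laws with characteristic exponents $\psi$ and $\psi'$, then $\aff(P*Y,P*Y')\ge1-\|\psi-\psi'\|_P^2/8$.
\item If $\Gamma$ is the Gaussian version of $P$, then $\|\partial_v\|_\Gamma\le\|\partial_v\|_P$ and $\|\tau_v\|_\Gamma\le\exp(\|\partial_v\|_P^2/2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Trigonometric polynomials are dense in $L^2(P)$. By the Riesz representation theorem, $\|\psi\|_P$ is therefore the least $B$ such that
\[
\Big|\sum_lc_l\psi(z_l)\hat P(z_l)\Big|\le B\Big\|\sum_lc_le^{\ii z_l\cdot x}\Big\|_{L^2(P(dx))}
\]
for all finite sums. This gives (i).

Let $X$ have law $P$. Say that a random variable $g$ \emph{represents} $\psi$ if $E[ge^{\ii z\cdot X}]=\psi(z)\hat P(z)$ for all $z$. Conditioning on $X$ shows that then $\|\psi\|_P^2\le E|g|^2$. For independent $X$ and $X'$, a product of representatives represents $\psi\psi'$ for $X+X'$. Since $\|1\|_{P'}=1$, this gives (ii).

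For (iii), suppose first that $P$ has a nondegenerate Gaussian factor. For $0\le t\le1$, the law with characteristic function $\hat Pe^{(1-t)\psi+t\psi'}$ has $P$ as a factor and has a positive density $p_t$. By Fourier inversion, $p_t$ is continuously differentiable in $t$, and (ii) gives $\int\dot p_t^2/p_t\le\|\psi'-\psi\|_P^2$. Hence
\[
2\big(1-\aff(P*Y,P*Y')\big)=\int(\sqrt{p_1}-\sqrt{p_0})^2\le\frac14\int_0^1\!\!\int\frac{\dot p_t^2}{p_t}\,dx\,dt\le\frac14\|\psi'-\psi\|_P^2.
\]
In general, convolve $P$ with a Gaussian law and let its variance tend to zero. The conclusion persists, by (ii) and the upper semicontinuity of the affinity under weak convergence.

For (iv), let $g$ represent $\partial_v$ with $E|g|^2=\|\partial_v\|_P^2$. Evaluating and differentiating at $z=0$ gives $Eg=0$ and $E[gX]=\ell(v)$. So $(z\cdot\ell(v))^2\le\|\partial_v\|_P^2\,z\cdot\Sigma z$, where $\Sigma$ is the covariance of $P$. It follows that $\ell(v)=\Sigma^{1/2}a$ for a vector $a$ with $a\cdot a\le\|\partial_v\|_P^2$. Realize $\Gamma$ as the law of $\Sigma^{1/2}Z$, with $Z$ standard normal. Then $a\cdot Z$ represents $\partial_v$ and $\exp(a\cdot Z-a\cdot a/2)$ represents $\tau_v$. Their second moments are $a\cdot a$ and $e^{a\cdot a}$.
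\end{proof}

We now build the noise that masks a given interval. Let $k_0$ be the least integer with $b^{k_0}T\ge8x_0$, and call the intervals of level $k_0$ \emph{cells}. For large $T$ we have $k_0<0$, so each cell lies in a single window.

Fix $\rho>0$ and a law $\tilde F$ on $(\rho/2,\rho]$. An interval $I$ of level $k>k_0$ consists of $b$ intervals $I_1,\dots,I_b$ of level $k-1$, listed from left to right. For $1\le l<b$, let $\pi_{I,l}$ be the law of a session whose start, end and rate are independent, with the start uniform on the middle third of $I_l$, the end uniform on the middle third of $I_{l+1}$, and the rate drawn from $\tilde F$. For $\mu>0$, define laws $\N(I,\mu)$ on $\R^n$ recursively.
\begin{itemize}
\item If $I$ is a cell, $\N(I,\mu)$ is the law of $\rho\sqrt\mu\,Z\,\ell(1_I)$, with $Z$ a standard normal variable.
\item Otherwise, $\N(I,\mu)$ is the law of the load of $\PRM(\mu\sum_l\pi_{I,l})$, convolved with $\N(I_1,16\mu)*\dots*\N(I_b,16\mu)$.
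\end{itemize}
Note that $\N(I,\mu+\mu')=\N(I,\mu)*\N(I,\mu')$. The point of the next lemma is that its constants do not depend on the level of $I$.

\begin{lem}\label{lem:multi}
Put $B=4b$, $\kappa=1/(2^{b+1}B)$ and $M=2(2^bb^2B^2)^2$. Let $\mu\ge M$, let $I$ have level at least $k_0$, and let $v$ be a right-continuous function of bounded variation that vanishes outside $I$. Then
\[
\|\partial_v\|_{\N(I,\mu)}\le\frac{B|v|}{\rho\sqrt\mu},\qquad\text{and}\qquad\|\tau_v\|_{\N(I,\mu)}\le2\quad\text{if }|v|\le\kappa\rho\sqrt\mu.
\]
\end{lem}

\begin{proof}
By scaling we may take $\rho=1$. We use induction on the level, and apply Lemma~\ref{lem:cost}(i) and (ii) without further mention.

If $I$ is a cell, then $\ell(v)=a\sqrt\mu\,\ell(1_I)$ for a number $a$ with $|a|\le|v|/(2\sqrt\mu)$. The variables $aZ$ and $e^{aZ-a^2/2}$ represent $\partial_v$ and $\tau_v$, and both bounds follow.

Suppose now that the lemma holds for $I_1,\dots,I_b$. Write $\N'(\mu)=\N(I_1,\mu)*\dots*\N(I_b,\mu)$. Since $v=\sum_lv1_{I_l}$ and $|v1_{I_l}|\le|v|$, we have for $\mu\ge M$ the crude bounds
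\begin{equation}\label{eq:crude}
\|\partial_v\|_{\N'(\mu)}\le bB|v|/\sqrt\mu,\qquad\|\tau_v\|_{\N'(\mu)}\le2^b\quad\text{if }|v|\le\kappa\sqrt\mu.
\end{equation}
We recover the original constants in three steps. In the first two we assume only $\mu\ge M/2$.

\emph{Step 1: shifts by an average session.} Let $V=r1_{[s,s+u)}$ for a session with law $\pi_{I,l}$. Its mean is $\bar r\chi_l$, where $\bar r\ge1/2$ is the mean rate and $\chi_l(x)$ is the probability that the session is active at time $x$. Thus
\begin{equation}\label{eq:key}
\bar r\,\partial_{\chi_l}=E(\tau_V-1)-E(\tau_V-1-\partial_V).
\end{equation}
The load of $\PRM(\mu\pi_{I,l})$ is a factor of $\N(I,\mu)$. If $\nu$ is its number of sessions, then $\nu/\mu-1$ represents $E(\tau_V-1)$. So the first term on the right of \eqref{eq:key} has norm at most $\mu^{-1/2}$.

For the second term, write $\tau_V-1-\partial_V=\int_0^1(1-t)\partial_V^2\tau_{tV}\,dt$. The threefold convolution of $\N'(2\mu)$ is a factor of $\N(I,\mu)$, and $|V|\le2\le\kappa\sqrt{2\mu}$. By \eqref{eq:crude}, the norm of the second term is at most
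\[
\frac12\Big(\frac{2bB}{\sqrt{2\mu}}\Big)^22^b=\frac{2^bb^2B^2}{\mu}\le\frac1{\sqrt\mu}.
\]
Hence $\|\partial_{\chi_l}\|_{\N(I,\mu)}\le4/\sqrt\mu$.

\emph{Step 2: general infinitesimal shifts.} Let $x_l$ be the common endpoint of $I_l$ and $I_{l+1}$, and put $\bar v=\sum_{l<b}v(x_l)\chi_l$. The function $\chi_l$ rises from $0$ to $1$ on $I_l$ and falls back to $0$ on $I_{l+1}$. Also $\chi_{l-1}+\chi_l=1$ on $I_l$ for $1<l<b$. So $\bar v$ agrees with $v$ at each $x_l$ and is monotone on each $I_l$, whence $|\bar v|\le|v|$.

The difference $w=v-\bar v$ vanishes at each $x_l$ and outside $I$. Therefore $\sum_l|w1_{I_l}|=|w|\le2|v|$. Every value of $v$ is at most $|v|/2$ in absolute value. Applying Step 1 to $\bar v$ and the induction hypothesis to each $w1_{I_l}$, we obtain
\[
\|\partial_v\|_{\N(I,\mu)}\le b\,\frac{|v|}2\,\frac4{\sqrt\mu}+\frac{2B|v|}{\sqrt{16\mu}}=\frac{B|v|}{\sqrt\mu}.
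\]

\emph{Step 3: finite shifts.} Let $\mu\ge M$ and $|v|\le\kappa\sqrt\mu$. Write $\tau_v=1+\int_0^1\partial_v\tau_{tv}\,dt$, and split $\N(I,\mu)$ into two copies of $\N(I,\mu/2)$. Use Step 2 for the first copy, and \eqref{eq:crude} for the factor $\N'(8\mu)$ of the second. This gives
\[
\|\tau_v\|_{\N(I,\mu)}\le1+\sqrt2\,B\kappa\,2^b\le2.\qedhere
\]
\end{proof}

The traffic has no exact Gaussian factor. The next lemma supplies an approximate one in each cell.

\begin{lem}\label{lem:edge}
Let $Y_\nu$ be the sum of a Poisson number, with mean $\nu\ge1$, of independent variables uniform on $[1/8,1/4]$. For every integer $L\ge1$, the law of $Y_\nu$ is within distance $C_L\nu^{-L}$ of a law that has the centered normal law of variance $\nu/128$ as a factor.
\end{lem}

\begin{proof}
The law of $Y_{\lfloor\nu\rfloor}$ is a factor of that of $Y_\nu$, and its variance is at least $\nu/64$. So it suffices to take $\nu$ an integer and to extract a normal factor with half the variance.

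Then $Y_\nu$ is a sum of $\nu$ iid variables with all moments finite and a nonzero absolutely continuous component. For such sums the Edgeworth expansion holds in total variation \citep[Theorem 2.7]{bc}. That is, there are polynomials $p_l$, not depending on $\nu$, such that the standardized law differs by $O(\nu^{-L})$ in total variation norm from the signed measure with density
\[
\phi\cdot\Big(1+\sum_{l=1}^{2L}\nu^{-l/2}p_l\Big).
\]
Here $\phi$ is the standard normal density.

Each $p_l\phi$ is a linear combination of $\phi$ and its derivatives. Let $\phi_{1/2}$ be the centered normal density of variance $1/2$, so that $\phi=\phi_{1/2}*\phi_{1/2}$. The density above then equals $\phi_{1/2}*w$, where $w=\phi_{1/2}\cdot(1+\sum_l\nu^{-l/2}\tilde p_l)$ for some polynomials $\tilde p_l$. For some $\eta>0$ and all large $\nu$, $w\ge0$ on $[-\nu^\eta,\nu^\eta]$. Hence $\int w^-=O(\nu^{-L})$, and also $\int w=1+O(\nu^{-L})$. Replace $w$ by $w^+/\int w^+$.
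\end{proof}

We can now extract independent noise for all intervals of all levels at once.

\begin{prop}\label{prop:noise}
The constants $M_1$ and $\e\in(0,1)$ can be chosen so that the following holds. For each interval $I$ of level $0\le k\le K$ that meets $[0,n)$, there is a law $\N_I$ with finite second moments, and these laws have two properties.
\begin{enumerate}[(i)]
\item Let $v$ be right-continuous, of bounded variation and zero outside $I\cup I^+$. Relative to either $\N_I$ or its Gaussian version, $\|\partial_v^l\|\le C(|v|/\sigma_k)^l$ for $l=1,2$. If $|v|\le2\e\sigma_k$, then also
\[
\|\tau_v-1-\partial_v\|\le C(|v|/\sigma_k)^2,\qquad\|\tau_v-1-\partial_v-\tfrac12\partial_v^2\|\le C(|v|/\sigma_k)^3.
\]
\item Let $\N$ be the convolution of all the $\N_I$. For every $L$, $P^{1/2}$ is within distance $C_LnT^{-L}$ of a law that has $\N$ as a factor. If $ER^2<\infty$, the covariance matrix of $P^{1/2}$ dominates that of $\N$.
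\end{enumerate}
\end{prop}

\begin{proof}
Let $\theta>0$ be a small constant, chosen below. Take $M_1$, $\rho_k$ and $q_k$ from Lemma~\ref{lem:rates}(ii) with $M'=M/\theta$, and put $\mu_k=\theta m_kq_k$. Then $\mu_k\ge M$ and $\rho_k\sqrt{\mu_k}\ge c\sigma_k$. For $I$ of level $k$, define
\[
\N_I=\N(I,4\mu_k)*\N(I^+,4\mu_k),
\]
using $\rho=\rho_k$ and taking $\tilde F$ to be $F_R$ conditioned on $(\rho_k/2,\rho_k]$.

(i) Apply Lemma~\ref{lem:multi} to $v1_I$ and $v1_{I^+}$. Relative to $\N(I,\mu_k)*\N(I^+,\mu_k)$, we get $\|\partial_v\|\le C|v|/\sigma_k$. For small enough $\e$, we also get $\|\tau_v\|\le4$ when $|v|\le2\e\sigma_k$. By Lemma~\ref{lem:cost}(iv), the same bounds hold for the Gaussian version, with $C$ in place of $4$. Now $\N_I$ is the fourfold convolution of this law, and the two Taylor remainders equal $\int_0^1(1-t)^{l-1}\partial_v^l\tau_{tv}\,dt/(l-1)!$ with $l=2,3$. So (i) follows from Lemma~\ref{lem:cost}(i) and (ii).

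(ii) Each interval occurs at most once as $I$ and once as $I^+$. Unrolling the recursion, the laws $\N_I$ of level $k$ therefore assign a parameter of at most $8\mu_k16^{k-i}$ to each interval of level $i$, for $k_0\le i\le k$. By \eqref{eq:b},
\begin{equation}\label{eq:budget}
\sum_{k=i\vee0}^K8\mu_k16^{k-i}/q_k\le16\,\theta m_i.
\end{equation}

For $i>k_0$, the measures $\pi_{I,l}$ attached to intervals of level $i$ have disjoint supports. Their durations lie in $[\frac23b^{i-1},\frac43b^{i-1}]$, and their densities with respect to $ds\,du\,F_R(dr)$ are at most $9b^{2-2i}/q_k$. These ranges of durations are disjoint for different $i$, and on the $i$th range the density of $\PF$ is at least $cm_ib^{-2i}$. By \eqref{eq:budget}, if $\theta$ is small, all the sessions in $\N$ together have mean measure at most $\PF/4$.

It remains to produce the Gaussian variables. For each cell $I\subset[0,n)$ and each $0\le k\le K$, take a Poisson number, with mean $\nu_k=128\cdot8\mu_k16^{k-k_0}$, of independent sessions of the following kind. The start is uniform on the first half of $I$, and the rate $r$ is drawn from $F_R$ conditioned on $(\rho_k/2,\rho_k]$. The duration is $b^{k_0}U\rho_k/r$, with $U$ independent and uniform on $[1/8,1/4]$.

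Such a session lies in $I$, lasts at least $x_0/T$, and has load $U\rho_k\ell(1_I)$. Its law has density at most $16b^{-2k_0}/q_k$. By \eqref{eq:budget} with $i=k_0$, these sessions also have total mean measure at most $\PF/4$ if $\theta$ is small. Neither restriction on $\theta$ involves $M_1$ or the $\rho_k$, so the choice of constants is not circular.

Thus both families of sessions can be realized independently within $\PRM(\PF/2)$. The sessions belonging to a cell $I$ and a level $k$ have load $Y_{\nu_k}\rho_k\ell(1_I)$. Lemma~\ref{lem:edge} extracts from it the Gaussian factor that $\N$ requires, with an error of $C_L\nu_k^{-L}$. There are at most $CnT$ cells, and
\[
\nu_k\ge16^{k-k_0}\ge c\,16^k\,T^{\log16/\log b}.
\]
Since $L$ is arbitrary, summing the errors proves the first claim in (ii). The second follows from $\Var Y_\nu\ge\nu/128$.
\end{proof}

The last two lemmas concern the classes of clipped sessions.

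\begin{lem}\label{lem:classes}
Let $I$ have level $k\ge0$.
\begin{enumerate}[(i)]
\item $\int_{\Cl_I}(u\wedge1)^\gamma d\PH\le Ch_k$, and the sessions of level above $k$ that meet $I$ have $\PH$-measure at most $Ch_k$. The same holds for $\PF$ with $m_k$ in place of $h_k$.
\item If $k\le K$, then $\int_{\Cl_I}(y^2\wedge y)\,d\PH\le Ca_k$.
\end{enumerate}
\end{lem}

\begin{proof}
A session of duration $tb^k$ before clipping meets $I$ for a set of starting times of measure $b^k(1+t)$. If $k\ge1$, all the sessions in (i) have $t>1/b$, and then $1+t\le C(t^\gamma\wedge t)$. If $k=0$, use $(1+t)(t\wedge1)^\gamma\le2(t^\gamma\wedge t)$. In both cases (i) follows from \eqref{eq:karamata} at the point $b^kT$.

For (ii), integrating over the rate gives $G((u\wedge1)/\sigma_k)$. By Lemma~\ref{lem:rates}(i), this is at most $C(u\wedge1)^\gamma/m_k$. Now apply (i).
\end{proof}

\begin{lem}\label{lem:large}
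If $\Lambda$ is the law of the uncentered load of the large hidden sessions, then $\aff(P^{1/2},P^{1/2}*\Lambda)\ge e^{-Cn/n^*}$.
\end{lem}

\begin{proof}
For finite measures $\omega$ and $\omega'$, the affinity between the laws of $\PRM(\omega)$ and $\PRM(\omega+\omega')$ is $\exp\{-\frac12\int(\sqrt{d\omega+d\omega'}-\sqrt{d\omega})^2\}$. The integral is at most
\begin{equation}\label{eq:poisson}
\int\Big(1\wedge\frac{d\omega'}{d\omega}\Big)d\omega',
\end{equation}
where $d\omega'/d\omega=\infty$ on the singular part. The classes are independent, so we apply this to each $\Cl_I$ separately. We take for $\omega$ the restriction of $\PF/2$ to the class, and for $\omega'$ the restriction of $\PH$ to its large sessions. We may also replace both measures by their images under the load map.

By Lemma~\ref{lem:classes}, $\omega'$ has mass at most $Ca_k$ if $k\le K$, and at most $Ch_k$ if $k>K$.

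After clipping, $\PH$ has three parts, each with rates drawn independently from $F_R$. Sessions inside $(0,n)$ keep their mean measure. Sessions occupying $[0,u)$ or $[n-u,n)$, with $u<n$, have intensity $h(Tu)\,du/u$. Sessions occupying all of $[0,n)$ have mass $\int_{nT}^\infty h(t)\,dt/t\asymp h(nT)$. The same description holds for $\PF$, with $m$ in place of $h$. Hence
\begin{equation}\label{eq:ratio}
d\PH/d\PF\le Ch(Tu)/m(Tu)\qquad\text{on }\{u\ge x_0/T\}.
\end{equation}
So \eqref{eq:poisson} is at most $Ca_k^2$ for $1\le k\le K$, and at most $Ca_kh_k$ for $k>K$. We claim that the bound $Ca_0^2$ holds at level $0$. There a session is large when $ru>\e\sigma_0$.

\emph{Case (a): $ER^4<\infty$.} The indicator of the large sessions is at most $C(ru)^4/m_0^2$. On $\{u\ge x_0/T\}$, \eqref{eq:ratio} and \eqref{eq:potter} give $d\PH/d\PF\le Ca_0/u$. By Lemma~\ref{lem:classes}(i), this region contributes at most $Ca_0h_0/m_0^2$ to \eqref{eq:poisson}. On $\{u<x_0/T\}$ we have $u^4\le CT^{-2}u^\gamma$, and the contribution is at most $CT^{-2}h_0/m_0^2$. Since $h_0\ge c/T$, both are at most $Ca_0^2$.

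\emph{Case (b): $f_R\in RV_{-\alpha_R-1}$.} A session of level $0$ either lies in the window $I$ or straddles $I$ and $I^+$. The load of the first kind is determined by $x=ru$. The load of the second kind is determined by $x$ and the fraction of the session that lies in $I$. Under both mean measures this fraction is uniform and independent of $x$. So it suffices to compare, for each kind, the images of the two measures under $x$.

Let $\omega_\Hid(du)$ and $\omega_\Fast(du)$ be the mean measures of the durations of one kind. Since $\sigma_0\to\infty$, on $\{x>\e\sigma_0\}$ the images have densities $\int u^{-1}f_R(x/u)\,\omega_\Hid(du)$ and $\int u^{-1}f_R(x/u)\,\omega_\Fast(du)$. By Potter's bounds, the integrand is at most $Cu^\gamma f_R(x)$ for $u\le1$, and at least $cf_R(x)$ for $u\in[1/4,1/2]$. Lemma~\ref{lem:classes}(i) gives $\int u^\gamma d\omega_\Hid\le Ch_0$. Also $\omega_\Fast[1/4,1/2]\ge cm_0$, except for the straddling kind in the last window, where both measures vanish. The ratio of the densities is therefore at most $Ca_0$. As $\omega'$ has mass at most $Ca_0$, the claim follows.

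Summing over the classes,
\[
-\log\aff(P^{1/2},P^{1/2}*\Lambda)\le Cn\sum_{k=0}^Kb^{-k}a_k^2+Cn\sum_{k>K}b^{-k}a_kh_k.
\]
By \eqref{eq:b}, $b^{-k}a_kh_k$ decreases at least by half when $k$ increases by one. The last sum is therefore at most $b^{-K}a_Kh_K\le Cb^{-K}a_K^2$, and \eqref{eq:K} completes the proof.
\end{proof}

\end{document}
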